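# EXACT INFERENCE WITHOUT SUBTRACTION: POSITIVE KERNELS AND SEMIDEFINITE DETERMINANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation on a partially ordered set adds, multiplies and divides, but never subtracts. We ask how much exact inference can be done with these three operations. First, given a $(+,-,\times)$ program for the partition function of a finite-alphabet graphical model, we fix the kernels at positive integer values and keep the evidence variable. We show that the subtractions can then be removed, at a cost polynomial in the size and formal degree of the program and the bit length of the kernels. Second, the determinant of every nonsingular pencil of rational positive semidefinite matrices has a subtraction-free program of size polynomial in its bit length. So do the variances of the associated Gaussian model, and the partition function of every determinantal model with a rational matrix $L$ for which $L+L^T$ is positive semidefinite. Third, unless the polynomial hierarchy collapses, this last result does not extend to all matrices with positive principal minors.

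**1. Introduction.** This paper grows out of a remark of McEliece and Yildirim [16]. Their algorithm, belief propagation on a partially ordered set (PBP), builds on the work of Yedidia, Freeman and Weiss [21]. Unlike the generalized distributive law [1], it uses division, and they count this as a drawback. We shall see that the extra operation buys a great deal.

Call an algorithm a *positive program* if, like PBP with a fixed schedule, it only adds, multiplies and divides. (In complexity theory these are the subtraction-free circuits.) PBP is exact on treelike posets, whereas fast exact methods for models with many cycles usually rely on cancellation. Valiant [18] proved that subtraction can give an exponential saving when division is forbidden. We ask whether it still can when division is allowed, and prove three results.

- For fixed, strictly positive integer kernels and variable evidence, it cannot. Any program that takes the kernels as inputs can be made positive at a cost polynomial in its size, its formal degree and the bit length of the kernels. For pairwise or bounded-degree models, the same holds for programs tailored to the given kernels (Theorem 1).
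- The determinant of every nonsingular rational semidefinite pencil, and every variance in the associated Gaussian model, has a positive program of size polynomial in the bit length. So does $\det(\Lambda+L)$, where $\Lambda$ is a diagonal matrix of variables, $L$ is rational, and $L+L^T$ is positive semidefinite (Theorems 2 and 3).
- If we assume only that the principal minors of $L$ are positive, no polynomial bound holds unless the polynomial hierarchy collapses (Theorem 4).

Our programs use the operations of PBP, but they are not instances of its update rule.

The closest earlier work is that of Fomin, Grigoriev and Koshevoy [5], who found positive programs for spanning tree polynomials, and of Hertrich, Kober and Loho [8], who extended this to regular matroids. These are the polynomials $\det(M\Lambda M^T)$ with $M$ totally unimodular, and both proofs rest on star-mesh transformations. Theorem 2 allows every rational $M$, although with a much larger exponent than their cubic one. Already for spanning trees, programs with only $+$ and $\times$ need superpolynomial size [11]. The authors of [5] also gave an artificial example in which subtraction saves exponentially, and asked for a natural one; Theorem 4 gives a natural example with a conditional superpolynomial gap. In the min-sum setting, efficient optimization algorithms are now known to yield small $(\max,+,-)$ circuits [20], but such a circuit sees only the Newton polytope of a polynomial.

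We borrow several ideas. Carrying a signed quantity alongside a positive one that dominates it is in the spirit of Hrubeš [9]. Binary arithmetic modulo the Boolean axioms comes from Alekseev, Grigoriev, Hirsch and Tzameret [2], and the view of a circuit as a proof from Grochow and Pitassi [7]. The shifted grids of Section 5 go back to Kolmogorov [14]. Section 6 is guided by the boundedness of scaled projections [17] and by layered least squares [19], and it uses a formula of Kerzman and Stein [13].

The paper is laid out as follows. Section 2 defines the problem and the programs. Section 3 develops a calculus of inequalities which a positive program can witness, and Section 4 shows how such a program can imitate integer arithmetic. Section 5 treats positive kernels, Section 6 symmetric determinants, and Section 7 nonsymmetric ones. Section 8 lists some open questions. (Two proofs from Section 4 are deferred to Appendices A and B.)

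**2. Marginalization by positive programs.** *This short section fixes the inference problem and the two kinds of program to be compared.*

Let $A=\{0,\dots,q-1\}$, and let $a(\boldsymbol x)$ be a nonnegative function on $A^n$, the *prior*. In the marginalized product density problem of [16], the prior is a product of local kernels:
$$a(\boldsymbol x)=\prod_{R\in\mathcal R}a_R(\boldsymbol x_R).\tag{2.1}$$
The *evidence* is a table $\lambda_i(c)$, $c\in A$, for each variable $x_i$. We regard its entries as indeterminates. The partition function is
$$Z(\lambda)=\sum_{\boldsymbol x\in A^n}a(\boldsymbol x)\prod_{i=1}^n\lambda_i(x_i).\tag{2.2}$$

A *positive program* is a straight-line program that starts from its inputs and the constant 1, and uses $+,\times,\div$. An *ordinary program* uses $+,-,\times$ instead. The *size* is the number of instructions, so all constants other than 1 must be paid for. In an ordinary program, the inputs and the constant have *formal degree* 1. Formal degrees add under multiplication, and a sum or difference takes the larger of the two. The determinant, the adjugate and the characteristic polynomial have ordinary programs of polynomial size and formal degree [15].

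LEMMA 1. *If a polynomial has a positive program of size $s$, then its lowest and highest nonzero coefficients with respect to any one variable have positive programs of size at most $s$.*

*Proof.* Expand every intermediate result as a Laurent series in that variable, or in its reciprocal, and keep the leading coefficient. These coefficients multiply and divide. They are positive at positive inputs and so never cancel. Hence the leading coefficient of a sum is one of the two leading coefficients or their sum. ∎

An unnormalized marginal is obtained from $Z$ by setting some evidence entries to zero. By Lemma 1, a positive program for $Z$ therefore gives one for each nonzero marginal probability, of about twice the size.

**3. Inequalities that a program can witness.** *Here we learn to reason about signed quantities while computing only positive ones.*

In each proof we build one positive program, appending instructions as we go. A rational function is *available* if it is zero or has been computed. We use the following notation.

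- $f\preceq g$ means that $g-f$ is available.
- $|g|\preceq w$ means that $w+g$ and $w-g$ are available.
- $g\lesssim w$ means that $|g|\preceq Kw$ for some constant $K>0$. We call $g$ *bounded* if $g\lesssim1$.
- $f\equiv g\pmod u$ means that $f-g\lesssim u$.

Vectors and matrices are treated entrywise. A *constant* is a rational number of polynomial bit length, where "polynomial" always refers to the size parameters of the theorem being proved.

The relation $\preceq$ is transitive. Its instances can be added, and multiplied or divided by nonzero available functions. If $|g|\preceq w$ and $|g'|\preceq w'$, then
$$|g\pm g'|\preceq w+w',\qquad |gg'|\preceq ww',\tag{3.1}$$
the latter because $2(ww'\pm gg')=(w+g)(w'\pm g')+(w-g)(w'\mp g')$.

Each rule appends polynomially many instructions, however long the program already is, and we shall use the rules polynomially many times. Identities between rational functions cost nothing. To compute $f$, it is thus enough to derive $0\preceq f$.

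LEMMA 2. *Let $\Phi$ have an ordinary program of polynomial size and formal degree. If $g$ and $g'$ are bounded vectors, then $\Phi(g)$ is bounded, and $g-g'\lesssim w$ implies $\Phi(g)-\Phi(g')\lesssim w$.*

*Proof.* Let the size be $s$ and the formal degree $d$, and let $K\ge1$ bound the inputs. By (3.1) and induction, every intermediate result is bounded by $K'=(2^sK)^d$. Since $fh-f'h'=(f-f')h+f'(h-h')$, the constant for the differences grows by a factor of at most $2K'$ per instruction. ∎

LEMMA 3. *Let $g$ be bounded and let $\epsilon>0$ be a constant.*

(a) *$g^2+\epsilon$ can be made available. So can $g^2/w+\epsilon$, if also $g\lesssim w\ne0$.*

(b) *We can construct $b$ with $0\preceq b\preceq1$, $-\epsilon\preceq bg$ and $(1-b)g\preceq\epsilon$. In particular $|b(1-b)g|\preceq\epsilon$.*

*Proof.* If $|g|\preceq K$, then $g=P-Q$, where $P=(K+g)/2$ and $Q=(K-g)/2$ are available and $PQ\preceq K^2$. Apply Newton's iteration for the absolute value, in the form
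$$(P,Q)\mapsto\Big(\frac{P^2}{P+Q},\ \frac{Q^2}{P+Q}\Big).$$
It preserves $P-Q$, and the new product is $(PQ)^2/(P+Q)^2\preceq PQ/2$. After polynomially many steps, $PQ\preceq\min(\epsilon/2,\epsilon^2)$.

Now $g^2+\epsilon=P^2+Q^2+(\epsilon-2PQ)$. If $g\lesssim w$, then $h=g+g/w$ is bounded. With $\theta=w/(1+w)^2\preceq1$ we get $g^2/w+\epsilon=\theta(h^2+\epsilon)+(1-\theta)\epsilon$. This proves (a).

For (b), take $b=(P+\epsilon)/(P+Q+2\epsilon)$. Then $bQ\preceq\epsilon$ and $(1-b)P\preceq\epsilon$. ∎

LEMMA 4. *Let $D$ be a polynomially bounded power of two.*

(a) *For available $y_1,\dots,y_k$, we have $(\sum y_l)^D\lesssim\sum y_l^D$.*

(b) *Let $k\le D$, and let $w_1,\dots,w_k$ be nonzero, available and bounded. If $g\lesssim w_l^D$ for every $l$, then $g\lesssim w_1\cdots w_k$.*

*Proof.* Since $y^2-yy'+y'^2=(y^3+y'^3)/(y+y')$, we have $(\sum y_l)^2\preceq2k\sum y_l^2$. Repeated squaring gives (a), with constant $(2k)^{D-1}$. For (b), put $y_l=1/w_l$. Then $g\sum y_l^D\lesssim1$, while $\prod y_l\preceq(\sum y_l)^k\lesssim(\sum y_l)^D\lesssim\sum y_l^D$. ∎

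**4. Soft bits and soft integers.** *A positive program cannot branch, but we now show that it can imitate discrete computation up to a controlled error.*

Fix an available $u$; all congruences in this section are modulo $u$. A *soft bit* is a function $b$ with $0\preceq b\preceq1$ and $b(1-b)\equiv0$. A *soft integer* is the value, at soft bits, of an ordinary program of polynomial size and formal degree. Soft integers are bounded, by Lemma 2.

LEMMA 5. *For every soft integer $J$ we can construct soft bits $\varsigma$ and $\zeta$, and an available $\mu$, such that*
$$J\equiv(1-2\varsigma)\mu,\qquad\zeta\preceq\mu\lesssim\zeta.\tag{4.1}$$

The proof is in Appendix A. We call $\varsigma$ the *sign bit* and $\zeta$ the *indicator* of $J$. They play the roles of the statements $J<0$ and $J\ne0$. Note that $(1-\zeta)J\equiv0$ and $J^2\equiv\mu^2$.

The constants in this section do not depend on how the given bits were computed. If those bits satisfy $b(1-b)\preceq Ku$, then $K$ enters only as a factor in the constants of the congruences. So we may feed new bits back into Lemma 5 for polynomially many rounds.

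LEMMA 6. *Let $J,J_1,J_2,\dots$ be soft integers.*

(a) *There is a bounded $J^-$ with $JJ^-\equiv\zeta$.*

(b) *If $\alpha$ is a constant with $0<|\alpha|<1$, there is a bounded $h$ with $h(\alpha-J)\equiv1$.*

(c) *If $\sum J_l^2\equiv0$, then every $J_l\equiv0$.*

*Proof.* Put $G=\mu^2+1-\zeta^2$. Then $1\preceq G$ and $\zeta G\equiv\mu^2\equiv J^2$. For (a), take $J^-=J/G$. For (b), take
$$h=\frac{1-\zeta}{\alpha}-\frac{\zeta(\alpha+J)}{G-\alpha^2}.$$
After multiplication by $\alpha-J$, the two terms contribute $1-\zeta$ and $\zeta$ modulo $u$. For (c), we have $\zeta_l^2\preceq\sum_j\mu_j^2\lesssim u$. Hence $\zeta_l\equiv\zeta_l^2\equiv0$, and (4.1) applies. ∎

The next lemma provides a projection along the span of a softly selected set of columns, and a test for membership in that span. It is proved in Appendix B.

LEMMA 7. *Let $M$ be an integer matrix and $v$ an integer vector, of polynomial bit length. Let $E$ be a diagonal matrix of soft bits. We can construct a bounded matrix $B$, a bounded row vector $h$ and a soft bit $\beta$ such that $Q=I-MEB$ satisfies*
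$$QME\equiv0,\qquad(1-\beta)Qv\equiv0,\qquad hQv\equiv\beta.$$

**5. Removing subtraction when the kernels are positive.** *We first reduce the computation of a multilinear polynomial to its positivity at soft bits, and then verify that positivity for partition functions.*

PROPOSITION 1. *Let $p(z_1,\dots,z_m)$ be a multilinear polynomial with an ordinary program of polynomial size and formal degree. Suppose there is a constant $K$ such that, from any $u$ and any $v_i$ with $0\preceq v_i\preceq1$ and $v_i(1-v_i)\preceq u$, we can derive*
$$1\preceq p(v)+Ku\tag{5.1}$$
*at polynomial cost. Then $p(z)$ can be computed from the $z_i$ and $1-z_i$ by a positive program of polynomial size.*

*Proof.* By Lemma 2, we can fix a polynomially bounded $T$ such that $|p(z)-p(y)|\preceq1/2$ whenever $0\preceq y_i\preceq1$ and $|z_i-y_i|\preceq2^{1-T}$. We shall next choose a small constant $\eta$, and after it a small constant $\delta$.

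*Step 1: grid points.* Suppose $y_i=\sum_{k=1}^T2^{-k}b_{ik}$, where $0\preceq b_{ik}\preceq 1$ and $b_{ik}(1-b_{ik})\preceq u$. We round $y$ by the method of conditional expectations. Having chosen soft bits $v_1,\dots,v_{i-1}$, let $p_i$ be the value of $\partial p/\partial z_i$ at $(v_{<i},y_{>i})$. Clearing denominators in the program for $p$ shows that $\kappa p_i$ is a soft integer for a suitable constant $\kappa>0$. Write $\kappa p_i\equiv(1-2\varsigma)\mu$ and put $v_i=\varsigma$. Then
$$p(v_{<i},y_{\ge i})-p(v_{\le i},y_{>i})=(y_i-\varsigma)p_i\equiv\frac\mu\kappa\big(y_i(1-\varsigma)+(1-y_i)\varsigma\big)\pmod u,$$
and the right side is available. We sum over $i$ and apply (5.1) with a constant multiple of $u$. This gives
$$1\preceq p(y)+K_1u,\tag{5.2}$$
where $K_1$ does not depend on how the $b_{ik}$ were obtained.

*Step 2: binary digits.* Fix one coordinate, call it $z$, and fix a constant offset $0\le\theta<2^{-T}$. Put $r_0=z+\theta$. For $k=1,\dots,T$, let $g_k=r_{k-1}-2^{-k}$, obtain $b_k$ by applying Lemma 3(b) to $g_k$ with $\epsilon=\delta$, and put $r_k=r_{k-1}-2^{-k}b_k$. Then
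$$r_k=(1-b_k)r_{k-1}+b_kg_k,\qquad2^{-k}-r_k=b_k(2^{1-k}-r_{k-1})-(1-b_k)g_k.$$
By induction, $-k\delta\preceq r_k\preceq2^{-k}+\theta+k\delta$. If $T\delta\le2^{-T}$, it follows that $y=\sum2^{-k}b_k$ satisfies $|z-y|\preceq2^{1-T}$. Put $\phi_k=b_k(1-b_k)$ and $U=\sum\phi_k$. The quantity $U$ measures how far the digits are from being Boolean.

*Step 3: two offsets cannot both fail.* We use the offsets $\theta_j=j2^{-T}/(m+1)$, for $j=0,\dots,m$. Take two of them, and mark the second with primes. Then $2^T(g_k-g'_l)=\alpha-J$, where $\alpha=(j-j')/(m+1)$ and $J$ is a soft integer modulo
$$u'=\sum_{a<k}\phi_a+\sum_{a<l}\phi'_a.$$
By Lemma 6(b), there is a bounded $h$ with $h(g_k-g'_l)\equiv1\pmod{u'}$. Multiply this by $\phi_k\phi'_l$, and recall that $|\phi_kg_k|\preceq\delta$ and $|\phi'_lg'_l|\preceq\delta$. We obtain
$$\phi_k\phi'_l\preceq K'\Big(\delta+\sum_{a<k}\phi_a\phi'_l+\sum_{a<l}\phi_k\phi'_a\Big),$$
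with $K'\ge1$ independent of $\delta$. Induction on $k+l$ gives $\phi_k\phi'_l\preceq(2TK')^{k+l}\delta$. Therefore
$$UU'\preceq K_2\delta,\tag{5.3}$$
with $K_2$ independent of $\delta$.

*Step 4: averaging.* Let $U_{ij}$ belong to coordinate $i$ and offset $\theta_j$, and put $u_j=\sum_iU_{ij}$. By (5.2) and the choice of $T$,
$$\tfrac12\preceq p(z)+K_1u_j\qquad(j=0,\dots,m).\tag{5.4}$$
Put $\pi_{ij}=U_{ij}/(U_{ij}+\eta)$ and $w_j=\prod_i(1-\pi_{ij})$. Then $w_ju_j\preceq m\eta$. The identity $1-\prod_l(1-\pi_l)=\sum_l\pi_l\prod_{a<l}(1-\pi_a)$ gives the Bonferroni inequalities
$$1-\sum_i\pi_{ij}\preceq w_j,\qquad\sum_j\pi_{ij}\preceq1+\sum_{j<j'}\pi_{ij}\pi_{ij'}.$$
There are $m+1$ offsets and only $m$ coordinates, so by (5.3) the sum $W=\sum_jw_j$ satisfies
$$1-m(m+1)^2K_2\delta/\eta^2\preceq W.$$
Choose $\eta=1/(4K_1m(m+1))$, and then choose $\delta$ so small that $1/2\preceq W$. Multiplying (5.4) by $w_j$ and summing gives $W/2\preceq Wp(z)+1/4$. Thus $Wp(z)$ is available, and we divide it by $W$. ∎

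THEOREM 1. *Let the prior take positive integer values, and let $Z(\lambda)$ be computed by an ordinary program of size $s$ and formal degree $d$. In each of the following cases, $Z(\lambda)$ has a positive program of size polynomial in $s$, $d$ and $\ell$.*

(a) *The prior has the form (2.1), with positive integer tables of total bit length $\ell$. The given program takes the table entries as further inputs, and is correct for all their values.*

(b) *The prior has the form (2.1), with positive integer tables of total bit length at most $\ell$. Moreover $q^{|N_i|}\le\ell$ for all $i$, where $N_i$ consists of $i$ and the variables that share with it a kernel of three or more arguments.*

(c) *The statement that the program, run in binary arithmetic on the indicator tables of any $\boldsymbol x$, returns a positive number has an extended resolution proof of length $\ell$.*

*Proof.* For $c\le q-2$, put $z_{ic}=\lambda_i(c)/\sum_{c'\ge c}\lambda_i(c')$, and put $z_{i,q-1}=1$. Both $z_{ic}$ and $1-z_{ic}$ are available, and the normalized evidence is
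$$\omega_i(c)=z_{ic}\prod_{c'<c}(1-z_{ic'}).$$
Hence $Z(\lambda)=p(z)\prod_i\sum_c\lambda_i(c)$, where $p(z)=Z(\omega)$ is multilinear. It remains to verify (5.1), for $p$ or for a constant integer multiple of $p$.

Substitute soft bits modulo $u$ for the $z_{ic}$. For a set $R$ with $q^{|R|}\le\ell$, put $\omega_R(\boldsymbol c)=\prod_{i\in R}\omega_i(c_i)$. These functions are available and sum to 1, and the product of any two different ones is congruent to 0. So for every bounded table $G$,
$$\omega_R(\boldsymbol c)G(\boldsymbol c)\equiv\omega_R(\boldsymbol c)\,\overline G,\qquad\text{where }\overline G=\sum_{\boldsymbol c'}\omega_R(\boldsymbol c')G(\boldsymbol c').\tag{5.5}$$
We write $Z_{\boldsymbol c}$ for $Z$ with the evidence on $R$ replaced by the indicator tables of $\boldsymbol c$.

(a) Let $Z'$ be the partition function with $a_R$ replaced by 1. Each $Z'_{\boldsymbol c}$ is a value of the given program, and so is bounded. By (5.5),
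$$Z=\sum_{\boldsymbol c}\omega_R(\boldsymbol c)a_R(\boldsymbol c)Z'_{\boldsymbol c}\equiv\overline{a_R}\,Z'.$$
Removing the kernels one at a time gives $Z\equiv\prod_R\overline{a_R}\succeq1$.

(b) Fix $i$, take $R=N_i$, and let a superscript 0 mean that coordinate $i$ is reset to 0. There are tables $\kappa$ and $\kappa_j$ of positive constants such that
$$a(\boldsymbol x)=a(\boldsymbol x^0)\,\kappa(\boldsymbol x_R)\prod_{j\notin R}\kappa_j(x_i,x_j).$$
Thus $Z_{\boldsymbol c}(\omega)$ equals $\kappa(\boldsymbol c)$ times the value of $Z_{\boldsymbol c^0}$ at the tables $\kappa_j(c_i,\cdot)\omega_j(\cdot)$. By (5.5), each of these tables is congruent to a scalar multiple of $\omega_j$. Lemma 2 and linearity in each table now give
$$Z_{\boldsymbol c}(\omega)\equiv G(\boldsymbol c)Z_{\boldsymbol c^0}(\omega),\qquad G(\boldsymbol c)=\kappa(\boldsymbol c)\prod_{j\notin R}\overline{\kappa_j(c_i,\cdot)}.$$
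A second use of (5.5) gives $Z(\omega)\equiv\overline G\,Z(\omega')$, where $\omega'$ is $\omega$ with its $i$th table replaced by the indicator of 0. The factor $\overline G$ is bounded, and $\gamma\preceq\overline G$ for a constant $\gamma>0$ which we may take independent of $i$. After doing this for $i=1,\dots,n$, we have $\gamma^na(\boldsymbol0)\preceq Z(\omega)+Ku$.

(c) The precise hypothesis is the following. Appendix A turns the program for $p$ into a Boolean circuit with outputs $\varsigma$ and $\zeta$. The unit clauses $\neg\varsigma$ and $\zeta$ are to be derived from the clauses defining its gates, by resolution and by the introduction of further gates.

Evaluate all gates softly, as in Appendix A. Let the *defect* of a clause be the product of the values of its negated literals. Every defining clause has defect $\equiv0$, and the defect of a resolvent is $\preceq$ the sum of the defects of its premises. Hence $\varsigma\equiv0$ and $\zeta\equiv1$, and (4.1) gives (5.1). ∎

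Theorem 1 transfers algorithms, but it does not supply any. It also avoids the difficulty caused by zeros in the prior, which can make $Z$ smaller than the terms that cancel in its computation by an unbounded factor. The next section deals with both points for determinants.

**6. Semidefinite determinants.** *We now compute Gaussian variances and normalizing determinants exactly, with no assumption on the underlying graph.*

A Gaussian model with local kernels $\exp(-\frac12\lambda_j\boldsymbol x^T\Gamma_j\boldsymbol x)$ has precision matrix $S=\sum\lambda_j\Gamma_j$. Its free energy is $\frac12\ln\det S$, up to an additive constant, and the variance of $v^T\boldsymbol x$ is $v^TS^{-1}v$.

THEOREM 2. *Let the $\Gamma_j$ be rational symmetric positive semidefinite matrices whose sum is nonsingular, and let $v\ne0$ be a rational vector. Then $\det S$ and $v^TS^{-1}v$, as functions of the $\lambda_j$, have positive programs of size polynomial in the total bit length of the data.*

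*Proof.* Symmetric Gaussian elimination writes each $\Gamma_j$ as a positive rational combination of matrices $mm^T$, with $m$ integral and all numbers of polynomial bit length. So we may assume that $v$ is integral and that
$$S=M\Lambda M^T,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),$$
where $M$ is an $r\times n$ integer matrix with nonzero columns $m_i$, the first $r$ of which are independent. With $S_i=\sum_{j\le i}\lambda_jm_jm_j^T$, we have
$$\det S=\det(m_1,\dots,m_r)^2\,\lambda_1\cdots\lambda_r\prod_{i>r}\big(1+\lambda_im_i^TS_{i-1}^{-1}m_i\big).$$
It therefore suffices to compute $\rho=v^TS^{-1}v$. We shall construct an available $\tau$ with the order of magnitude of $1/\rho$, and then derive $0\preceq\tau\rho$.

*Step 1: sorting the weights.* Let $\sigma_k$ be the $k$th elementary symmetric polynomial in the $\lambda_j$, and let $\sigma_k^{(i)}$ be the same polynomial with $\lambda_i$ omitted. For $1\le k\le n$, put
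$$t_k=\frac{\sigma_k}{\sigma_{k-1}},\qquad t_k^{(i)}=\frac{\sigma_k^{(i)}}{\sigma_{k-1}^{(i)}},\qquad p_{ik}=\frac{\lambda_i}{\lambda_i+t_k^{(i)}}=\frac{\lambda_i\sigma_{k-1}^{(i)}}{\sigma_k}.$$
For $k<n$, put $u_k=t_{k+1}/t_k$. Roughly, $t_k$ is the $k$th largest weight, and $p_{ik}$ records whether $\lambda_i$ is among the $k$ largest.

The Schur polynomial $\sigma_k^2-\sigma_{k-1}\sigma_{k+1}$ enumerates tableaux with two columns of length $k$. It is computed with $+$ and $\times$ by adding one variable at a time and keeping track of the two column lengths. Hence $u_k\preceq1$, and likewise $t_{k+1}^{(i)}\preceq t_k^{(i)}$. From $\sigma_k=\sigma_k^{(i)}+\lambda_i\sigma_{k-1}^{(i)}$ we also get
$$p_{ik}\preceq\lambda_i/t_k,\qquad1-p_{ik}\preceq t_{k+1}/\lambda_i\quad(k<n).\tag{6.1}$$

Let $D$ be the least power of two with $D\ge n$, and put
$$e_{ik}=\frac{p_{ik}^D}{p_{ik}^D+(1-p_{ik})^D}=\frac{\lambda_i^D}{\lambda_i^D+(t_k^{(i)})^D},\qquad E_k=\operatorname{diag}(e_{1k},\dots,e_{nk}).$$
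Then $e_{i1}\preceq\dots\preceq e_{in}=1$. By Lemma 4(a), $e_{ik}\lesssim p_{ik}^D$ and $1-e_{ik}\lesssim(1-p_{ik})^D$. So by (6.1), we have $e_{ik}\lesssim\lambda_i/t_k$, and $e_{ik}$ is a soft bit modulo $u_k^D$ for $k<n$.

*Step 2: combining the scales.* For each $k<n$, apply Lemma 7 to $E_k$ with modulus $u_k^D$. This gives $B_k$, $Q_k$, $h_k$ and $\beta_k$. For $k=n$, take $B_n=M^T(MM^T)^{-1}$, so that $Q_n=I-ME_nB_n=0$.

Each $Q_k$ is accurate only on the scale of its own gap $u_k$, and the program does not know which gaps are the sharp ones. The remedy is to multiply them. Put $N_0=I$ and $N_k=Q_k\cdots Q_1$. These matrices are bounded, and
$$I-N_k=\sum_{j\le k}ME_jB_jN_{j-1}.\tag{6.2}$$
Since $E_k^{-1}E_j$ is bounded for $j\le k$, it follows that for $k<n$,
$$Q_k-N_k=Q_k(I-N_{k-1})=Q_kME_k\sum_{j<k}E_k^{-1}E_jB_jN_{j-1}\lesssim u_k^D.\tag{6.3}$$
Let $z$ be a constant vector, and suppose that $Q_lz\lesssim w_l^D$ for all $l\le k$, where $u_l\preceq w_l\preceq2$. By (6.3), $N_kz=Q_k\cdots Q_{l+1}N_lz\lesssim w_l^D$ for each such $l$. Lemma 4(b) then gives
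$$N_kz\lesssim w_1\cdots w_k.\tag{6.4}$$

We apply this twice. For $z=m_i$, we have $Q_lm_i\lesssim u_l^D+(1-e_{il})$, so we may take $w_l=u_l+1-p_{il}$. Starting from $1\preceq t_1/\lambda_i$, induction and (6.1) give $w_1\cdots w_k\preceq2^kt_{k+1}/\lambda_i$. Thus
$$N_km_i\lesssim t_{k+1}/\lambda_i\qquad(0\le k<n).\tag{6.5}$$

For $z=v$, we have $Q_lv\lesssim\beta_l+u_l^D\lesssim\beta_l^D+u_l^D$, so we may take $w_l=\beta_l+u_l$. Define
$$\nu_l=\frac{u_l}{\beta_l+u_l}\preceq1,\qquad\tau=t_1\nu_1\cdots\nu_{n-1}.$$
Then
$$\tau\prod_{l\le k}(\beta_l+u_l)=t_{k+1}\prod_{l>k}\nu_l,\tag{6.6}$$
and so (6.4) gives
$$N_kv\lesssim t_{k+1}/\tau\qquad(0\le k<n).\tag{6.7}$$

*Step 3: a right inverse and a dual vector.* The matrix $C=\sum_{k=1}^nE_kB_kN_{k-1}$ is bounded, and $MC=I$ by (6.2). Combining $e_{ik}\lesssim\lambda_i/t_k$ with (6.5) and (6.7), we obtain
$$(CM)_{ij}\lesssim\lambda_i/\lambda_j,\qquad(Cv)_i\lesssim\lambda_i/\tau.\tag{6.8}$$

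Next, $(1-\beta_k)(\beta_k+u_k)\lesssim u_k$, so $1-\beta_k\lesssim\nu_k$. Also $u_k\preceq2\nu_k$. By Lemma 7 and (6.3), there is therefore a constant $K$ with $|1-h_kN_kv|\preceq K\nu_k$ for $1\le k<n$. Put $h_0=v^T/(v^Tv)$, $\eta=1/(2nK)$, $\omega_0=1$ and $\omega_k=\eta/(\eta+\nu_k)$. Define
$$\gamma_k=\omega_k\prod_{l>k}(1-\omega_l),\qquad h=\sum_{k=0}^{n-1}\gamma_kh_kN_k.$$
The $\gamma_k$ are available and sum to 1, so $h$ is bounded. Since $\gamma_k\nu_k\preceq\eta$ for $k\ge1$, we have $|1-hv|\preceq1/2$. Since $\gamma_k\lesssim\prod_{l>k}\nu_l$, (6.6) gives $\gamma_kt_{k+1}\lesssim\tau$. Together with (6.5), this shows that
$$\tfrac12\preceq hv,\qquad hm_i\lesssim\tau/\lambda_i.\tag{6.9}$$

*Step 4: the least squares solution.* Let $c=\Lambda M^TS^{-1}v$. Then $Mc=v$ and $\rho=\sum c_i^2/\lambda_i$. Put $\Pi=CM$ and
$$\Psi=I+\Pi-\Lambda\Pi^T\Lambda^{-1}.$$
We have $\Pi c=Cv$ and $\Lambda\Pi^T\Lambda^{-1}c=c$, so $\Psi c=Cv$. This is the Kerzman–Stein formula. By (6.8), both $\Psi$ and $\Lambda^{-1}\Psi\Lambda$ are bounded. Moreover $\Lambda^{-1}(\Psi-I)$ is skew-symmetric.

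Let $\delta_k$ be the determinant of the leading $k\times k$ block $\Psi_k$, with $\delta_0=1$, and let $g$ be the last column of the adjugate of $\Psi_k$. Then $g_k=\delta_{k-1}$ and $\Psi_kg=(0,\dots,0,\delta_k)^T$. By skew-symmetry, $\sum_jg_j(\Psi_kg)_j/\lambda_j=\sum_jg_j^2/\lambda_j$, which says that
$$\delta_k\delta_{k-1}=\delta_{k-1}^2+\sum_{j<k}\frac{\lambda_k}{\lambda_j}g_j^2.$$
Lemma 2, applied to $\Psi_k$ and to its conjugate, gives $g_j\lesssim1$ and $g_j\lesssim\lambda_j/\lambda_k$. By Lemma 3(a), the last sum is $\succeq-1/(4n)$. So $\delta_{k-1}\succeq1/2$ implies $\delta_k\succeq\delta_{k-1}-1/(2n)$. By induction $\delta_k\succeq1-k/(2n)$, and in particular $\det\Psi\succeq1/2$.

Cramer's rule now shows that the inverses of $\Psi$ and $\Lambda^{-1}\Psi\Lambda$ are bounded. With (6.8), we conclude that
$$c_i\lesssim1,\qquad c_i\lesssim\lambda_i/\tau.\tag{6.10}$$

*Step 5: completing the square.* Put $y_i=hm_i$, so that $\sum y_ic_i=hv$. By (6.9), $\sum\lambda_iy_i^2/\tau\preceq K'$ for a constant $K'$. Let $\alpha=1/(2K')$ and $f_i=c_i-\alpha\lambda_iy_i/\tau$. Then
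$$\tau\rho=\sum_i\frac\tau{\lambda_i}f_i^2+2\alpha\,hv-\alpha^2\sum_i\frac{\lambda_iy_i^2}\tau\ \succeq\ \sum_i\frac\tau{\lambda_i}f_i^2+\frac\alpha2.$$
By (6.9) and (6.10), $f_i\lesssim1$ and $f_i\lesssim\lambda_i/\tau$. So the right side is available, by Lemma 3(a). Hence $\tau\rho$ is available, and we divide it by $\tau$. ∎

By the Cauchy–Binet formula, Theorem 2 applies to $\sum_B\det(M_B)^2\prod_{i\in B}\lambda_i$ for every rational $M$ of full row rank, where $B$ runs over the column bases. Besides the basis polynomials of regular matroids, this includes the torsion-weighted enumerators of higher-dimensional spanning trees [12].

**7. Nonsymmetric determinants.** *Symmetry turns out to be unnecessary, but positivity of the coefficients alone is not enough.*

In the determinantal model with matrix $L$, the alphabet is $\{0,1\}$, and $a(\boldsymbol x)$ is the principal minor of $L$ on the set $\{i:x_i=1\}$. Up to a monomial factor, the partition function is $\det(\Lambda+L)$, where $\lambda_i=\lambda_i(0)/\lambda_i(1)$. The usual way of making the minors nonnegative is to require that $L+L^T$ be positive semidefinite [6].

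THEOREM 3. *If $L$ is rational and $L+L^T$ is positive semidefinite, then $\det(\Lambda+L)$ has a positive program of size polynomial in the bit length of $L$.*

*Proof.* Let $Y=\operatorname{diag}(y_1,\dots,y_n)$. Theorem 2 applies to
$$F=\det\big(\Lambda+(L+L^T)+L^TYL\big)=F_{00}+\lambda_nF_{10}+y_nF_{01}+\lambda_ny_nF_{11},$$
where the $F_{ab}$ do not involve $\lambda_n$ or $y_n$. By Lemma 1, each $F_{ab}$ is zero or has a positive program of polynomial size.

Write $f=\det(\Lambda+L)=f_0+\lambda_nf_1$, and set $Y=\Lambda^{-1}$. The matrix in $F$ becomes $(\Lambda+L)^T\Lambda^{-1}(\Lambda+L)$, so $f^2=\lambda_1\cdots\lambda_nF$. Comparing the coefficients of $\lambda_n$ and $\lambda_n^2$ gives
$$\frac f{f_1}=\lambda_n+\frac{F_{00}+F_{11}}{2F_{10}}.$$
Since $f_1$ is the corresponding determinant for the leading $(n-1)\times(n-1)$ block of $L$, the polynomial $f$ is a product of $n$ such ratios. ∎

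A *P-matrix* is a matrix whose principal minors are all positive.

THEOREM 4. *Suppose that for every integer P-matrix $L$, the polynomial $\det(\Lambda+L)$ has a positive program of size polynomial in the bit length of $L$. Then $\mathrm{coNP}\subseteq\mathrm{MA}$, and the polynomial hierarchy collapses.*

*Proof.* Deciding whether an integer matrix $L$ is a P-matrix is coNP-complete [4]. Given $L$, choose an integer $N$ of polynomial bit length so large that each principal minor of $L-I/N$ differs from that of $L$ by less than 1. Put $L'=NL-I$.

If $L$ is a P-matrix, then so is $L'$, and $\det(\Lambda+L')$ has a short positive program. Conversely, suppose that $\det(\Lambda+L')$ has any positive program. Then it is positive at all positive $\lambda$. Letting each $\lambda_i$ tend to 0 or $\infty$, we see that all principal minors of $L'$ are nonnegative. Each principal minor of $NL=L'+I$ is a sum of these which includes the empty minor 1. So $L$ is a P-matrix.

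Merlin sends the program. Arthur computes its numerator $g$ and denominator $h$ separately, without division, and tests the identity $g=h\det(\Lambda+L')$ in randomized polynomial time [10]. Thus $\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{AM}$, and the hierarchy collapses by [3]. ∎

The priors in Theorem 4 take positive integer values, and their partition functions have ordinary programs of polynomial size and formal degree. So unless the hierarchy collapses, conditions (a)–(c) cannot simply be dropped from Theorem 1.

**8. Summary and conclusions.** We have shown that the three operations of PBP can do far more than propagate messages on a tree. For positive integer kernels and variable evidence they match, up to a polynomial, every ordinary program of polynomial formal degree that is covered by Theorem 1. They also give exact Gaussian variances and exact partition functions of semidefinite determinantal models, for arbitrary rational data. A positive program is at the same time a certificate of positivity, and Theorem 4 shows that this limits what it can do. We have made no attempt to optimize our exponents, which are large.

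Several questions remain open.

- Does Theorem 1(a) hold when the kernels may vanish, or when their entries remain unrestricted positive variables?
- If arbitrary positive constants are free, can the size in Theorem 2 be bounded by a polynomial in the dimensions alone?
- Can Theorem 2 be proved with a small exponent, or with a program that passes messages locally on a junction poset?
- Does a version of Theorem 4 hold when arbitrary positive real constants are free?

## APPENDIX

**A. Proof of Lemma 5.** *We check that schoolbook arithmetic remains correct modulo $u$.*

Evaluate NOT by $1-b$ and AND by $bb'$. Since $1-bb'=(1-b)+b(1-b')$, we have $0\preceq bb'\preceq1$ and
$$bb'(1-bb')\preceq b(1-b)+b'(1-b').$$
So every gate of a Boolean circuit of polynomial size yields a soft bit, and the constant at most doubles at each gate.

A fixed polynomial that vanishes on the Boolean cube lies in the ideal generated by the $b(1-b)$, and so is congruent to 0 at soft bits. In particular, a full adder with inputs $b,b',b''$ satisfies $b+b'+b''\equiv\text{sum}+2\cdot\text{carry}$. Adding these congruences with weights $2^j$ shows that ripple-carry addition and shift-and-add multiplication are correct modulo $u$, provided no carry is discarded.

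Represent every intermediate result of the program for $J$ as a difference of two nonnegative binary numbers. If the operands have $k$ and $k'$ digits, a sum or difference needs $\max(k,k')+1$ digits, and a product needs $k+k'+1$. For size $s$ and formal degree $d$, at most $(s+2)d$ digits are ever needed. Errors propagate as in Lemma 2. We obtain $J\equiv J_+-J_-$, where $J_+$ and $J_-$ each have $k$ soft digits, say.

Add $J_+$, the digitwise complement of $J_-$, and an incoming carry of 1. Call the low digits of the result $b_0,\dots,b_{k-1}$ and the outgoing carry $1-\varsigma$. Then $J\equiv\sum2^jb_j-2^k\varsigma$. Hence $J\equiv(1-2\varsigma)\mu$, where
$$\mu=\sum_j2^j(1-\varsigma)b_j+\sum_j2^j\varsigma(1-b_j)+\varsigma.$$
This is a combination, with positive integer coefficients, of soft bits $c_l$. Let $\zeta=1-\prod(1-c_l)$ be their OR. Then $c_l\preceq\zeta\preceq\sum c_l$, so $\zeta\preceq\mu\lesssim\zeta$. ∎

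**B. Proof of Lemma 7.** *The projection is built from the characteristic polynomial.*

Let $H=(ME)(ME)^T$ be of order $r$, and write $\det(XI-H)=\sum_{j=0}^rc_jX^j$. The $c_j$ are soft integers. Let $\zeta_j$ be their indicators and $c_j^-$ the functions given by Lemma 6(a), with $\zeta_r=c_r^-=1$. Put
$$s_j=\zeta_j\prod_{l<j}(1-\zeta_l),\qquad\psi(X)=\sum_js_j\sum_{l\ge j}c_lX^{l-j},\qquad\kappa=\sum_js_jc_j^-.$$
The $s_j$ are soft bits which sum to 1, and $s_js_l\equiv0\equiv s_jc_l$ for $l<j$. It follows that $\kappa\psi(0)\equiv1$. By the Cayley–Hamilton theorem, $H^r\psi(H)\equiv0$.

Put $Y=\psi(H)ME$. Then $YY^T=H\psi(H)^2$, so $(YY^T)^k\equiv0$ for the least power of two $k\ge r$. The trace of the square of a symmetric matrix is the sum of the squares of its entries. So Lemma 6(c) lets us halve the exponent repeatedly, until $YY^T\equiv0$. One more application gives $Y\equiv0$.

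Now define
$$Q=I+\kappa\big(\psi(H)-\psi(0)I\big).$$
The polynomial $\psi(X)-\psi(0)$ is divisible by $X$, so $Q=I-MEB$ with $B$ bounded. Also $Q\equiv\kappa\psi(H)$, and therefore $QME\equiv\kappa Y\equiv0$.

Finally, let $y=\psi(H)v$ and $J=y^Ty$, and let $\beta$ be the indicator of $J$. Since $(1-\beta)^2J\equiv0$, Lemma 6(c) gives $(1-\beta)y\equiv0$, and hence $(1-\beta)Qv\equiv0$. With $h=J^-\psi(0)y^T$, we have $hQv\equiv J^-J\equiv\beta$. ∎
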